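# A selection rule for replica symmetric cavity solutions on Erdős–Rényi hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity equations of a sparse random system can have several branches of solutions, some of them unstable. We ask which of them can describe a replica symmetric system, that is, one in which the joint marginals of random vertices factorize asymptotically. We treat all finite-spin models with bounded i.i.d. interactions on sparse Erdős–Rényi graphs and hypergraphs, without convexity or high-temperature assumptions. We prove that replica symmetry forces an explicit nonnegative three-body term of the solution to vanish. At positive temperature, the solution is then endogenous. Belief propagation, started from independent messages drawn from the empirical law of the marginals, recovers the marginals to any given average accuracy in a bounded number of rounds. At zero temperature with atomless random fields, replica symmetry implies that local algorithms come arbitrarily close to the optimal energy density. For Gaussian fields, if local algorithms fall short, then resampling a single field changes a positive expected fraction of the ground state. The proof counts cycles in the Fourier spectrum of the free energy.

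## 1. Introduction

Percolation processes, spin glasses and optimization problems on sparse random graphs share a common mean-field description [1]. The neighborhood of a vertex is replaced by a random tree, and the influences arriving along different branches are taken to be independent. This gives a self-consistent equation for the law of a cavity field. The equation may have several solutions, and it does not tell us which of them, if any, describes the graph.

Zhao and Zhou [2] met this problem in the greedy leaf removal procedure of Karp and Sipser [3]. The stable branch of their equations describes the core and the roots. A second, trivial-core branch reproduces the replica symmetric estimate [4] of the minimum vertex cover, even where that branch is unstable. They close by asking for the physical meaning of unstable branches in mean-field theories of random systems in general. The focus of this paper is a precise form of that question: which solutions can be the true law of the cavity fields in a replica symmetric system?

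The relevant notion of stability is the *endogeny* of Aldous and Bandyopadhyay [5]. Place independent fields with the given law on a distant boundary of the random tree. The solution is endogenous if the field at the root forgets the sampled values and depends only on the tree. For vertex cover on Erdős–Rényi graphs, the trivial-core branch loses this property exactly when it becomes unstable.

Krzakala et al. [6] predicted that replica symmetry suffices for belief propagation (BP) to be correct. Coja-Oghlan and Perkins [7] proved that, under replica symmetry, the true cavity marginals form an approximate BP fixed point. They identified the basin of attraction of this fixed point as the missing piece, and expected its analysis to depend on the model. Coja-Oghlan, Müller and Ravelomanana [8] carried out such an analysis for random $k$-SAT with large $k$, where a contraction is available. Other locality results, such as [9, 10], rely on correlation decay on the tree. The recent Mézard–Parisi formula [11] gives the free energy of a class of even-arity Ising models, whereas our concern is the individual marginals.

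Our contributions, for finite spins and bounded i.i.d. interactions on Erdős–Rényi hypergraphs, are as follows.

1. At every temperature, replica symmetry allows only solutions whose three-body term vanishes (Theorem 1).
2. At positive temperature these solutions are endogenous. Under replica symmetry, the empirical law of the marginals is therefore the only global information that BP needs (Theorem 2).
3. At zero temperature with atomless fields, replica symmetry implies that local algorithms are asymptotically optimal (Theorem 3).

The proof expands the free energy in components indexed by sets of edges. Replica symmetry makes the relevant sets have size $o(n)$, and bounded interactions then force them to be nearly forests. A nonzero three-body term would give them more edges than a near-forest can have. The expansion is the Hoeffding–Efron–Stein decomposition [12]. Its geometric reading follows Friedgut [13] and Garban, Pete and Schramm [14], and its link with sensitivity to disorder is developed by Chatterjee [15]. The cavity estimates of Appendix A are of a standard type [7]. The identity in Lemma 1 and its comparison with a count of cycles are, to our knowledge, new.

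Section 2 defines the model. Section 3 states and proves the theorems. Section 4 draws consequences and returns to vertex cover, and Section 5 concludes. Two technical steps are proved in the appendices.

## 2. Model

Fix a finite spin set $\Omega$, an integer $k\ge2$, a mean degree $c>0$, and an inverse temperature $\beta\in(0,\infty]$. Write
$$\operatorname{smax}_s y(s)=\beta^{-1}\log\sum_s e^{\beta y(s)},$$
which means $\max_s y(s)$ when $\beta=\infty$. A *field* is a vector $x\in[-\infty,0]^\Omega$ with $\operatorname{smax}x=0$. The fields form a compact space $\mathcal X$ under the metric $d(x,x')=\|e^x-e^{x'}\|_2$. Laws on $\mathcal X$ carry the weak topology.

The random system $G=G_n$ has vertex set $[n]$. Each vertex carries a field $\theta_v$ with law $\nu$. Each $k$-set $e$ is an edge with probability $p=c/\binom{n-1}{k-1}$, and then carries an interaction $J_e:\Omega^k\to[-K,K]$. The law of $J_e$ is invariant under permutations of its arguments. All these choices are independent, and the laws of $\theta_v$ and $J_e$ do not depend on $n$. Put
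$$H(\sigma)=\sum_v\theta_v(\sigma_v)+\sum_{e\in G}J_e(\sigma_e),\qquad F(G)=\operatorname{smax}_\sigma H(\sigma).$$
Adding an edge changes $F$ by at most $K$, and $|F(G)-F(G-v)|\le K\deg v$.

This class includes Ising and Potts models with bounded couplings of either sign, $k$-SAT and $k$-XORSAT with finite penalties, and minimum vertex cover. Since fields may take the value $-\infty$, a vertex type can be stored in the spin. Models on block graphs with finitely many i.i.d. types are therefore included too.

For distinct vertices $v_1,\dots,v_\ell$, define
$$x^G_{v_1\dots v_\ell}(s_1,\dots,s_\ell)=\operatorname{smax}\{H(\sigma):\sigma_{v_i}=s_i\text{ for all }i\}-F(G).$$
For $\beta<\infty$, the vector $\mu_{v_1\dots v_\ell}=\exp(\beta x^G_{v_1\dots v_\ell})$ is a marginal of the Gibbs measure $\mu\propto e^{\beta H}$. Let $\pi_G=n^{-1}\sum_v\delta_{x_v^G}$ be the empirical law of the fields.

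The system is *replica symmetric* (RS) along a sequence of values of $n$ if, for every fixed $\ell$,
$$\mathbb E\max_{s\in\Omega^\ell}\Big|\exp x^G_{1\dots\ell}(s)-\prod_{i=1}^\ell\exp x_i^G(s_i)\Big|\longrightarrow0. \tag{1}$$
At $\beta=\infty$, this says that the costs of constraining finitely many random spins add up. For $\beta<\infty$, it is equivalent to the usual condition [6, 7]
$$\mathbb E\|\mu_{12}-\mu_1\otimes\mu_2\|_{\rm TV}\longrightarrow0. \tag{2}$$
The equivalence follows from a result of Bapst and Coja-Oghlan ([16], restated as [7, Corollary 2.2]). For all $\varepsilon$ and $\ell$ there is $\delta>0$ with the following property. If $n>1/\delta$ and the pair marginals of a measure on $\Omega^n$ are on average $\delta$-close to the products of their single-site marginals, then its $\ell$-point marginals are on average $\varepsilon$-close to such products.

The local limit of $G$ is the Poisson hypertree $T$ with root $o$. Each vertex has a Poisson($c$) number of child edges, each edge has $k-1$ child vertices, and the fields and interactions are part of $T$. The cavity recursion at a vertex with field $\theta$ and child edges $a$ is
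$$
\begin{aligned}
m_a(s)&=\operatorname{smax}_{t}\Big[J_a(s,t)+\sum_{w\text{ child of }a}X_w(t_w)\Big],\\
V&=\operatorname{smax}_s\Big[\theta(s)+\sum_a m_a(s)\Big],\\
X&=\theta+\sum_a m_a-V.
\end{aligned}\tag{3}
$$
The corresponding term for an edge is
$$A=\operatorname{smax}_{s\in\Omega^k}\Big[J(s)+\sum_{i=1}^kX_i(s_i)\Big]. \tag{4}$$
These maps are continuous, with $|m_a|\le K$, $|A|\le K$ and $|V|\le K\deg$. On a finite hypertree, (3) computes the exact field at the root, and $F$ is the sum of the normalizers $V$ over all vertices. If the tree is rooted at an edge, $F$ is this sum plus $A$.

Let $\Psi\pi$ be the law of $X$ in (3) when the inputs are i.i.d. with law $\pi$. A *solution* is a law with $\Psi\pi=\pi$. Let $T_r$ be $T$ truncated at depth $r$, without the fields $\theta$ at depth $r$. By Kolmogorov extension, a solution defines a process $(X_w)_{w\in T}$ that obeys (3) and whose values at depth $r$ are i.i.d. with law $\pi$ given $T_r$. Given $T$, the values in disjoint subtrees are independent. The solution is *endogenous* if $X_o$ is almost surely a function of $T$.

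BP iterates (3) on the vertex-to-edge messages of $G$, omitting the receiving edge at each update. Its estimate at a vertex uses all incident edges. A *local algorithm* chooses each spin as a fixed measurable function of a neighborhood of bounded radius, decorated with auxiliary i.i.d. labels.

## 3. Theory

### 3.1 The selection rule

Fix a solution $\pi$. Given $T$, the root term $V$ is a function of the independent messages $m_a$. Write $V=\sum_I V_I$ for its Hoeffding decomposition: $V_I$ depends only on the messages in $I$ and has mean zero in each of them.

In the same way, let $A=\sum_{I\subseteq[k]}A_I$, where $X_1,\dots,X_k$ are the root values of $k$ independent copies of the tree process. Here we condition on $J$ and the $k$ trees, and denote these data by $T$ as well. For $j\ge1$, put
$$b_j=\mathbb E\sum_{|I|=j}V_I^2,\qquad a_j=\mathbb E\sum_{|I|=j}A_I^2 .$$
The *three-body term* of $\pi$ is
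$$\Theta(\pi)=\sum_{j\ge3}\Big(\frac j2-1\Big)\Big(b_j+\frac ck a_j\Big)\ge0 .$$
It vanishes for every endogenous solution.

**Theorem 1.** Let $\beta\in(0,\infty]$, and suppose that the system is RS along a sequence. Then every subsequential limit law of $\pi_G$ is concentrated on solutions $\pi$ with $\Theta(\pi)=0$.

**Theorem 2.** Let $\beta<\infty$, and suppose that (2) holds along a sequence. Then every subsequential limit law of $\pi_G$ is concentrated on endogenous solutions. Moreover, let $\mu_v^{(r)}$ be the BP estimate of $\mu_v$ after $r$ rounds, with initial messages drawn independently from $\pi_G$. Along the same sequence,
$$\lim_{r\to\infty}\limsup_{n}\ \mathbb E\,\frac1n\sum_v\|\mu_v^{(r)}-\mu_v\|_{\rm TV}=0 .$$

Call the fields *atomless* if, for all $s\ne t$ and all real $y$, the event that $\theta(s)$ and $\theta(t)$ are finite with $\theta(s)-\theta(t)=y$ has probability zero.

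**Theorem 3.** Let $\beta=\infty$, let the fields be atomless, and suppose that the system is RS along a sequence. For every $\eta>0$ there is a local algorithm whose output $\sigma$ satisfies
$$\mathbb EH(\sigma)\ge\mathbb E\max H-\eta n$$
for all large $n$ in the sequence.

### 3.2 An identity on the tree

**Lemma 1.** Every solution satisfies
$$(k-1)\frac ck\,\mathbb E\operatorname{Var}(A\mid T)-\mathbb E\operatorname{Var}(V\mid T)=\Theta(\pi).$$

*Proof.* The root degree is Poisson. Hence the expectation of a sum over root edges $a$ equals $c$ times the expectation for a tree with one extra root edge $a$. That tree is the edge-rooted tree of (4), with $o$ as vertex 1. In it, $V=V^-+A$, where $V^-$ is the normalizer at $o$ computed without $a$.

Both $V^-$ and $X_1$ depend only on the other messages. Also, $A$ depends on $X_2,\dots,X_k$ only through $m_a$. Therefore
$$\sum_{I\ni a}V_I=A-\mathbb E[A\mid T,X_1]=\sum_{I\not\subseteq\{1\}}A_I,$$
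$$V_{\{a\}}=\mathbb E[A\mid T,X_2,\dots,X_k]-\mathbb E[A\mid T]=\sum_{I\ne\emptyset,\ 1\notin I}A_I .$$
We take squares, sum over $a$, and use the symmetry of the $k$ arguments. This gives
$$\sum_j jb_j=c\sum_ja_j-\frac ck a_1,\qquad b_1=\frac ck\sum_j(k-j)a_j .$$
Subtracting the second equation from the first, we get
$$\sum_{j\ge2}jb_j=\frac ck\sum_{j\ge2}ja_j. \tag{5}$$
By the formula for $b_1$, the left side of the lemma equals
$$\frac ck\sum_{j\ge2}(j-1)a_j-\sum_{j\ge2}b_j .$$
Adding half of the left side of (5) and subtracting half of its right side gives $\Theta(\pi)$. ∎

### 3.3 Cycles in the spectrum of the free energy

For each $k$-set $e$, let $\omega_e$ be $J_e$ if $e$ is present and $\varnothing$ otherwise. Let $E_e$ average over $\omega_e$, and put $D_e=1-E_e$. For a family $S$ of $k$-sets, let $D_S$ and $E_S$ be the corresponding products.

Every $f\in L^2$ is the orthogonal sum of its components $f_S=D_SE_{S^c}f$. The vertex fields are never averaged by these operators. We regard $S$ as a hypergraph with $|S|$ edges covering $n(S)$ vertices, and give it the weight $w(S)=\|F_S\|^2$. Norms without a subscript are $L^2$ norms.

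Let $\Delta_ef=f-f|_{\omega_e=\varnothing}$, and let $\Delta_S$ be the product over $e\in S$. Since $D_S=D_S\Delta_S$, we have $\|D_Sf\|\le\|\Delta_Sf\|$. The function $\Delta_SF$ vanishes unless all edges of $S$ are present, and it is bounded by $2^{|S|}K$. Hence, for $S\ne\emptyset$,
$$\sum_{S'\supseteq S}w(S')=\|D_SF\|^2\le K^2(4p)^{|S|}. \tag{6}$$

Call $S$ *$\varepsilon$-dense* if $(k-1)|S|>(1+\varepsilon)n(S)$. A forest is never dense.

**Lemma 2.** Under RS, for every $\varepsilon>0$, the sum of $|S|w(S)$ over all $S$ that contain an $\varepsilon$-dense subfamily is $o(n)$.

*Proof.* We first discard the large families. We have
$$\sum_S|S|^2w(S)=\sum_{e,f}\|D_eD_fF\|^2 .$$
By (6), equal or intersecting pairs $e,f$ contribute $O(n)$. For disjoint pairs, Lemma 5(b) in Appendix A shows that the effects of adding $e$ and $f$ are asymptotically additive. Since $\Delta_e\Delta_fF$ is bounded, this gives $\|\Delta_e\Delta_fF\|^2=o(p^2)$.

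As $p\binom nk=cn/k$, the whole sum is $o(n^2)$. Thus, for each fixed $\delta>0$, the families with $|S|>\delta n$ contribute $o(n)$ to $\sum|S|w(S)$.

By (6), the remaining families contribute at most $K^2\delta n$ times
$$\sum_{1\le m\le\delta n}\ \sum_{j\le(k-1)m/(1+\varepsilon)}\binom nj\binom{\binom jk}{m}(4p)^m. \tag{7}$$
We use $\binom ab\le(ea/b)^b$, $j\le km$ and $p=O(n^{1-k})$. For $k\delta\le1$, each term is at most
$$C^m(j/n)^{(k-1)m-j}\le\Big[C\,(km/n)^{\varepsilon/(1+\varepsilon)}\Big]^m,$$
where $C$ depends only on $c$ and $k$. Choose $\delta$ so that the bracket is at most $1/2$. There are at most $km$ values of $j$, so (7) tends to zero by dominated convergence. ∎

For a vertex set $O$, let $S_O$ be the union of the connected components of $S$ that meet $O$. Let $P_R^O$ be the orthogonal projection onto the Hoeffding components with $|S_O|\ge R$. We apply it to two increments:

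- $Y_v=F(G)-F(G-v)$, with $O=\{v\}$;
- $Y_e=F|_{\omega_e=J}-F|_{\omega_e=\varnothing}$, with $O=e$. Here $J$ is an independent interaction which, like the fields, is not averaged.

The next lemma relates large connected components to the fluctuation that the tree does not determine. It is proved in Appendix B.

**Lemma 3.** Assume RS, and pass to a subsequence along which $\pi_G$ converges in law to a random $\pi$. Then $\pi$ is almost surely a solution, and
$$\liminf_n\|P_R^eY_e\|^2\ge\mathbb E\operatorname{Var}(A\mid T,\pi)\quad\text{for every }R, \tag{8}$$
$$\lim_{R\to\infty}\limsup_n\|P_R^vY_v\|^2\le\mathbb E\operatorname{Var}(V\mid T,\pi). \tag{9}$$

*Proof of Theorem 1.* Fix $R\ge1$. Let $S^*$ be the union of the connected components of $S$ with more than $R$ edges. Either $S^*$ is $\varepsilon$-dense, or $(k-1)|S^*|\le(1+\varepsilon)n(S^*)$. Lemma 2 therefore gives
$$(k-1)\sum_S|S^*|w(S)\le(1+\varepsilon)\sum_Sn(S^*)w(S)+o(n). \tag{10}$$

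The function $F(G-v)$ does not depend on any $k$-set containing $v$. Hence the sum on the right equals $n\|P^v_{R+1}Y_v\|^2$.

On the left, $e\in S^*$ exactly when $e\in S$ and $|(S\setminus\{e\})_e|\ge R$. Taking $J=J_e$, we have $D_eF=D_e(\mathbf 1_{e\in G}Y_e)$. So the total weight of these families is
$$p\|P_R^eY_e\|^2-p^2\|\mathbb E_JP_R^eY_e\|^2\ge p(1-p)\|P_R^eY_e\|^2 .$$

Divide (10) by $n$. Let $n\to\infty$, then $R\to\infty$, and then $\varepsilon\to0$. Lemma 3 yields
$$(k-1)\frac ck\,\mathbb E\operatorname{Var}(A\mid T,\pi)\le\mathbb E\operatorname{Var}(V\mid T,\pi).$$
By Lemma 1, this says $\mathbb E\,\Theta(\pi)\le0$. Since $\Theta\ge0$, it vanishes almost surely. ∎

### 3.4 Solutions without a three-body term

Fix a solution $\pi$, and take two copies of its process that are independent given $T$. Let $\mathcal S$ be the support of the pair $(X_o,X_o')$. Let $\widehat{\mathcal S}$ be the support of the pair of messages $(m_a,m_a')$ on an edge. We use three properties.

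1. By continuity and compactness, $\widehat{\mathcal S}$ is the set of message pairs obtained from $k-1$ pairs in $\mathcal S$ and an interaction in the support of its law.
2. Applying (3) to any number of pairs in $\widehat{\mathcal S}$ and any $\theta\in\operatorname{supp}\nu$ gives a pair in $\mathcal S$. This holds because every degree has positive probability.
3. If $\xi_T$ is the law of $X_o$ given $T$, then $(\operatorname{supp}\xi_T)^2\subseteq\mathcal S$ almost surely. Also $(x,x)\in\mathcal S$ for every $x\in\operatorname{supp}\pi$, since $\mathbb E\,\xi_T(N)^2\ge\pi(N)^2$ for every neighborhood $N$ of $x$.

Consider a finite hypertree whose fields and interactions lie in the supports of their laws. Declare some vertices of degree one to be *terminals*, and replace their fields by elements of $\operatorname{supp}\pi$. A *difference* at a terminal is the change of a function when that field is switched from $x$ to $x'$, where $(x,x')\in\mathcal S$.

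**Lemma 4.** If $\Theta(\pi)=0$, every mixed difference of $F$ at three distinct terminals is zero.

*Proof.* Given $T$, both $V$ and $A$ have Hoeffding degree at most two. Their mixed differences in three inputs, taken between the two copies of the process, thus vanish almost surely. By continuity, they vanish on the product of the supports, for every degree.

In the incidence tree of vertices and edges, let $z$ be the node at which the paths between the three terminals meet. Root the tree at $z$. The three terminals lie in distinct branches.

Now $F$ is the term $V$ or $A$ at $z$, plus normalizers that each depend on a single branch. These normalizers have zero mixed difference. By properties 1–3, each branch sends to $z$ a pair in $\mathcal S$ or $\widehat{\mathcal S}$. So the term at $z$ has zero mixed difference too. ∎

### 3.5 Positive temperature

*Proof of Theorem 2.* We first show that a solution with $\Theta(\pi)=0$ is endogenous. Fix $(m,m')\in\widehat{\mathcal S}$ and put
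$$f(x)=\operatorname{smax}(x+m)-\operatorname{smax}(x+m'),\qquad |f|\le2K .$$

*Additivity.* Take the vertices at depth $r$ as terminals. Attach to the root an extra edge with $k-1$ terminals, which realizes $(m,m')$ as in property 1. Then $f(X_o)$ is a sum of $k-1$ differences of $F$, one at each new terminal.

By Lemma 4, its mixed differences in any two fields at depth $r$ vanish. Given $T$, it follows that
$$f(X_o)=\text{const}+\sum_{w\text{ at depth }r}f_w(X_w)$$
on the product of the conditional supports. Write $\operatorname{osc}$ for maximum minus minimum. The summands can be extremized separately, so $\sum_w\operatorname{osc}f_w\le4K$.

*Small summands.* Suppose that one input $x$ of an edge changes by a finite vector $u$, up to normalization. Along the path $x+\lambda u$, the derivative of the outgoing message at $s$ is the mean of $u$ under a probability vector $q_s$.

Because $|J|\le K$, every $q_s$ is at least $e^{-2\beta K}$ times the probability vector proportional to $e^{\beta(x+\lambda u)}$. So the change in the message has oscillation at most $\kappa\operatorname{osc}u$, where $\kappa=1-e^{-2\beta K}<1$.

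Switching a field at depth $r$ changes the first message by a vector of oscillation at most $4K$. Following the path to the root gives $\operatorname{osc}f_w\le4K\kappa^{r-1}$. Hence
$$\operatorname{Var}(f(X_o)\mid T)\le\sum_w(\operatorname{osc}f_w)^2\le16K^2\kappa^{r-1}.$$
Letting $r\to\infty$, we find $f(x)=f(x')$ for all $(x,x')\in\mathcal S$.

*Endogeny.* Let $\theta\in\operatorname{supp}\nu$. By property 2, we may take for $x$ and $x'$ the normalizations of $\theta+m$ and $\theta+m'$. The equation $f(x)=f(x')$ becomes
$$\Big(\sum_se^{\beta(\theta+m+m')(s)}\Big)^2=\sum_se^{\beta(\theta+2m)(s)}\sum_se^{\beta(\theta+2m')(s)} .$$
This is equality in the Cauchy–Schwarz inequality. So $m-m'$ is constant on the set where $\theta$ is finite. Since this holds for every pair in $\widehat{\mathcal S}$, (3) gives $X_o=X_o'$ almost surely. Thus $\pi$ is endogenous, and the first assertion follows from Theorem 1.

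*Convergence of BP.* For any law $\pi$, let $\delta_r(\pi)$ be the mean of $d^2$ between the root fields obtained on the same $T_r$ from two independent i.i.d. boundaries with law $\pi$. This is a continuous function of $\pi$. For a solution,
$$\delta_r(\pi)=2\sum_s\mathbb E\operatorname{Var}\big(e^{X_o(s)}\mid T_r\big),$$
which decreases to zero if $\pi$ is endogenous.

The set of subsequential limit laws of $\pi_G$ is compact. Dini's theorem on this set gives $\lim_r\limsup_n\mathbb E\,\delta_r(\pi_G)=0$.

By Appendix A, $x_v^G$ is asymptotically the output of (3) on the radius-$r$ ball, with boundary fields that are i.i.d. from $\pi_G$. BP uses the same ball and a second, independent boundary. Its field $x_v^{(r)}$ therefore satisfies
$$\mathbb E\,d(x_v^{(r)},x_v^G)^2=\mathbb E\,\delta_r(\pi_G)+o(1).$$
The map $x\mapsto e^{\beta x}$ is uniformly continuous on $\mathcal X$, which completes the proof. ∎

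### 3.6 Zero temperature

The contraction along a path is lost at $\beta=\infty$. We replace it by cutting a small fraction of the edges.

*Proof of Theorem 3.* Pass to a subsequence along which $\mathbb EF/n$ tends to its limit superior $f^*$ and $\pi_G$ converges in law.

*The value of a solution.* For any solution, (3) shows that $X$ is atomless too. So $X_o$ and $J+\sum_iX_i$ almost surely have unique maximizers, $\hat\sigma_o\in\Omega$ and $\hat\sigma_e\in\Omega^k$. Put
$$\mathcal E(\pi)=\mathbb E\,\theta_o(\hat\sigma_o)+\frac ck\,\mathbb E\,J(\hat\sigma_e).$$

The maximizer $\sigma^*$ of $H$ is almost surely unique, and
$$\frac1n\mathbb EF=\mathbb E\,\theta_1(\sigma_1^*)+\frac ck\,\mathbb E[J_e(\sigma_e^*)\mid e\in G].$$
Here $\sigma_1^*$ maximizes $x_1^G$. Likewise, $\sigma_e^*$ maximizes $J_e$ plus the joint field of the vertices of $e$ in the system without that edge. By Appendix A, these data converge in law to their counterparts on the tree.

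Since $|\theta_1(\sigma_1^*)|\le2K\deg(1)$, the continuous mapping theorem and uniform integrability give $f^*=\mathbb E\,\mathcal E(\pi)$. By Theorem 1, we can now fix a solution with $\Theta(\pi)=0$ and $\mathcal E(\pi)\ge f^*$.

*Cutting determines the spin.* Cut each edge of $T$ independently with probability $\varepsilon$. The cluster of $o$ is its component after the cut edges are removed. The *view* $\mathcal W$ consists of $T$, the cut edges that meet this cluster, and the values $X_w$ at the children of these cut edges.

Regard the vertices at depth $r\ge2$ as terminals. The root term $V$ equals $F$ of the truncated tree minus the values of $F$ on its subtrees at depth one. By Lemma 4, given $T$, it has Hoeffding degree at most two in the fields at depth $r$.

Each terminal lies in the cluster with probability $(1-\varepsilon)^r$. The terminals outside the cluster are independent of those inside, and affect $V$ only through values recorded in $\mathcal W$. So only Hoeffding components that meet the cluster contribute to the remaining variance, and
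$$\mathbb E\operatorname{Var}(V\mid\mathcal W)\le2(1-\varepsilon)^r\,\mathbb EV^2 .$$
Letting $r\to\infty$ shows that $V$ is a function of $\mathcal W$.

Let $u=\sum_am_a$ at the root, and let $u'$ be an independent copy given $\mathcal W$. The pair $(u,u')$ is independent of $\theta_o$, and $\max(\theta_o+u)=\max(\theta_o+u')$ almost surely. Distinct maximizers $s$ and $t$ would give
$$\theta_o(s)-\theta_o(t)=u'(t)-u(s),$$
which has probability zero. Hence $\hat\sigma_o=\zeta(\mathcal W)$ for a measurable function $\zeta$.

*The algorithm.* On the tree, cut the edges independently as above. For each cut edge and each of its endpoints, generate $k-1$ independent copies of $(T,X_o)$ as auxiliary labels. Seen from that endpoint, they replace the other vertices of the edge and their subtrees. Each vertex thus obtains a view, and takes the spin that $\zeta$ assigns to it. The view of the root has the law of $\mathcal W$, so the expected field term is $\mathbb E\,\theta_o(\hat\sigma_o)$.

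For an uncut edge, realize the $k$ views by joining $k$ independent copies of the cut tree process along that edge. Seen from endpoint $i$, this is the rooted process with one extra uncut root edge. Its law is absolutely continuous with respect to the law of the rooted process, and the maximizer of its root field is the $i$th coordinate of $\hat\sigma_e$.

The $k$ chosen spins therefore form $\hat\sigma_e$ almost surely. Each cut edge loses at most $2K$, so the expected value per vertex is at least $\mathcal E(\pi)-2Kc\varepsilon/k$.

Finally, replace $\zeta$ by its most likely value $\zeta_r$ given the view up to depth $r$. Then $\zeta_r\to\zeta$ almost surely, and $|\theta_o(\zeta_r)|\le2K\deg o$. So the expected values per vertex converge.

Run $\zeta_r$ on $G$, choosing a maximizer of $\theta_v$ wherever the relevant ball contains a cycle. By local convergence, $\mathbb EH(\sigma)/n$ tends to the value on the tree along all $n$. Taking $\varepsilon$ small and then $r$ large proves the theorem. ∎

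## 4. Results

### 4.1 Belief propagation

The initial law in Theorem 2 is needed only to finite precision.

**Corollary 1.** Let $\beta<\infty$.

(a) Suppose that (2) holds along a sequence. For every $\eta>0$ there are an integer $r$ and a finite list of initial laws, independent of $n$, with the following property. For all large $n$ in the sequence, with probability at least $1-\eta$, one of the corresponding $r$-round BP runs has average total variation error at most $\eta$.

(b) If (2) holds and there is exactly one endogenous solution $\pi^*$, then $\pi_G\to\pi^*$ in probability, and the list may be taken to be $\{\pi^*\}$.

(c) If there is no endogenous solution, then $\liminf_n\mathbb E\|\mu_{12}-\mu_1\otimes\mu_2\|_{\rm TV}>0$.

*Proof.* For fixed $r$, the mean error at a vertex is continuous in the initial law. The continuity is uniform over balls of bounded size and over the true marginal. The space of laws is compact, so we may replace $\pi_G$ by the nearest point of a fine finite net. Markov's inequality then gives (a). Parts (b) and (c) follow from this continuity and the first assertion of Theorem 2. ∎

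### 4.2 Avalanches

Let $\beta=\infty$, and let $\theta=g-\max g$, where $g$ has a strictly positive density on $\mathbb R^\Omega$. Arbitrarily weak Gaussian fields qualify. Let $\rho_n$ be the expected fraction of the spins of $\sigma^*$ that change when $\theta_1$ is resampled.

**Corollary 2.** In this setting, if $\rho_n\to0$ along a sequence, then the conclusion of Theorem 3 holds along it. Consequently, suppose that for some $\eta>0$ every local algorithm falls short of $\mathbb E\max H$ by at least $\eta n$ in expectation, for all large $n$. Then $\liminf_n\rho_n>0$.

*Proof.* It suffices to verify (1). For $s\in\Omega^\ell$, let $N(s)$ be the maximum of $H-\sum_{i\le\ell}\theta_i(\sigma_i)$ subject to $\sigma_i=s_i$ for $i\le\ell$. The function $N$ is independent of $\theta_1,\dots,\theta_\ell$. Its oscillation is at most $2K\sum_{i\le\ell}\deg i$, so it is tight.

Let $\gamma(N)$ be the largest value of
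$$N(s,z)-N(t,z)-N(s,z')+N(t,z'),$$
where $s,t$ are spins at one coordinate $j$, and $z,z'$ assign the other coordinates.

Suppose that $\gamma(N)>0$, and take a choice attaining it. Choose $\theta_j(t)-\theta_j(s)$ strictly between $N(s,z')-N(t,z')$ and $N(s,z)-N(t,z)$, and make the other spins at $j$ very unfavorable. Fields at the other coordinates that force $z$ then give $\sigma_j^*=s$, while fields that force $z'$ give $\sigma_j^*=t$.

These are open conditions on $N$ and the fields. By compactness, for all $L$ and $\varepsilon>0$ there is $q>0$ with the following property. If $\operatorname{osc}N\le L$ and $\gamma(N)\ge\varepsilon$, then for some $j$, resampling the other $\ell-1$ fields changes $\sigma_j^*$ with conditional probability at least $q$.

Resampling the fields one at a time shows that the unconditional probability of such a change is $O(\rho_n)$. Hence $\gamma(N)\to0$ in probability. So $N$ is asymptotically a sum of functions of single coordinates, which gives (1). ∎

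Chen, Gamarnik, Panchenko and Rahman [17] proved that, for even $k\ge4$ and large $c$, local algorithms miss the maximum of $-\sum_e\prod_{v\in e}\sigma_v$ over $\{\pm1\}^n$ by a fixed positive multiple of $n$. This gap survives a sufficiently weak Gaussian field. By Corollary 2, resampling one field in the resulting model changes a positive expected fraction of its ground state.

### 4.3 The trivial-core branch

We illustrate the rule with the example of [2]. Take $k=2$, $\beta=\infty$, $\Omega=\{0,1\}$, $\theta(s)=s-1$ and $J(s,t)=-2st$. The zeros of a ground state form a minimum vertex cover, and $-F$ is its size.

On the graph, $x_v(1)-x_v(0)$ is an integer at most 1. Let $Z$ indicate that it equals 1. For such fields, (3) and (4) reduce to
$$Z=\prod_w(1-Z_w),\qquad V=Z-1,\qquad A=-Z_1Z_2 .$$
There is exactly one solution of this kind. It has $\mathbb EZ=\alpha$ with $\alpha=e^{-c\alpha}$, which is the trivial-core branch.

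Put $s_r=\mathbb E\operatorname{Var}(Z\mid T_r)$. Taking second moments in the recursion gives
$$s_0=\alpha(1-\alpha),\qquad s_{r+1}=\alpha(1-e^{-cs_r}).$$
The limit $s$ is positive exactly when $c\alpha>1$, that is, when $c>e$. In that case $\mathbb E\operatorname{Var}(V\mid T)=s$ and $\mathbb E\operatorname{Var}(A\mid T)=2\alpha s-s^2$, so Lemma 1 gives
$$\Theta=s\Big(\frac{cs}2\coth\frac{cs}2-1\Big)>0 .$$

Thus the three-body term appears exactly where the leaf removal core appears. By Theorem 1, the factorization (1) fails along every sequence when $c>e$. This agrees with the predictions of [4, 18].

## 5. Conclusion

For bounded finite-spin models on Erdős–Rényi hypergraphs, a solution with a positive three-body term cannot be the law of the fields in a replica symmetric system. The reason is geometric: the term measures an excess of cycles that the spectrum of the free energy would have to contain. At positive temperature, this excludes every non-endogenous solution. At zero temperature with atomless fields, it makes replica symmetric problems asymptotically solvable by local algorithms.

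The rule is a necessary condition. It does not decide when replica symmetry holds, and it does not choose among several endogenous solutions. It also makes no claim about BP started from uniform messages. Our expansion uses independent edges, so the extension to prescribed degree sequences, which are also studied in [2], is not covered here.

## Appendix A: Cavity estimates

Assume RS throughout. Fix a finite vertex set $W$ and distinct vertices $u_1,\dots,u_\ell\notin W$, and put $\Gamma=G-W$.

Let $Q$ consist of fields on $W$ and a bounded number of edges, with interactions, on $W\cup\{u_1,\dots,u_\ell\}$. Put $G^+=\Gamma\cup Q$. Let $Q[x]$ be the finite system in which each $u_i$ receives the field $x^\Gamma_{u_i}$.

**Lemma 5.**

(a) Jointly with $\pi_\Gamma$, the law of $(x^\Gamma_{u_i})_{i\le\ell}$ is within $O(1/n)$ in total variation of the law of $\ell$ independent samples from $\pi_\Gamma$.

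(b) The following quantities tend to zero in probability, uniformly in the fields and interactions of $Q$:

- $F(G^+)-F(\Gamma)-F(Q[x])$;
- $d(x_w^{G^+},x_w^{Q[x]})$, for each vertex $w$ of $Q$;
- the distance between $\pi_{G^+}$ and $\pi_\Gamma$.

*Proof.* By exchangeability, the $u_i$ may be replaced by uniformly random distinct vertices of $\Gamma$. Comparing sampling with and without replacement gives (a).

The system $\Gamma$ is independent of the event that $W$ is isolated in $G$, and this event has probability bounded away from zero. Isolated vertices do not affect the other fields. So $\Gamma$ also satisfies (1).

Put $y=x^\Gamma_{u_1\dots u_\ell}$. We have the exact formula
$$F(G^+)-F(\Gamma)=\operatorname{smax}_\sigma\Big[y(\sigma_{u_1},\dots,\sigma_{u_\ell})+\sum_{w\in W}\theta_w(\sigma_w)+\sum_{e\in Q}J_e(\sigma_e)\Big].$$
Fixing one spin gives a similar formula for $x_w^{G^+}$. Both are continuous functions of $e^y$, the fields and the interactions, all of which range over compact sets. By (1), we may replace $y$ by $\sum_ix^\Gamma_{u_i}$. This proves the first two claims of (b).

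For the third claim, add a further vertex $u$ that is isolated in $Q$. Then $d(x_u^{G^+},x_u^\Gamma)\to0$ in probability. Averaging over $u$ completes the proof. ∎

We apply the lemma by *exploration*. For a fixed vertex set $O$, let $W$ be the set of vertices at distance less than $r$ from $O$. The ball $B_r(O)$ consists of the fields on $W$ and the edges that meet $W$.

Given the ball, the rest of the system has the law of $G-W$ for a fixed set $W$. The size of the ball is tight, and up to isomorphism it converges in total variation to $|O|$ independent copies of $T_r$. So Lemma 5 applies conditionally, with $Q$ equal to the ball.

In particular, take $O=\{1,2\}$ and $r=1$, and let $f$ be continuous on $\mathcal X$. Write $\pi(f)=\int f\,d\pi$. By exchangeability,
$$\mathbb E\big[\pi_G(f)-\Psi\pi_G(f)\big]^2=\mathbb E\prod_{i=1}^2\big[f(x_i^G)-\Psi\pi_G(f)\big]+O(1/n).$$
By Lemma 5, the two factors are asymptotically independent and centered given $\pi_\Gamma$. So the right side tends to zero. Since $\Psi$ is continuous, every limit law of $\pi_G$ is concentrated on solutions.

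## Appendix B: Proof of Lemma 3

The assertion that $\pi$ is a solution was proved in Appendix A. Let $O$ be $\{v\}$ or $e$, and let $Y$ be the corresponding increment.

Suppose that a ball $B$ consists of $|O|$ disjoint trees. Let $\varphi_r(B,\pi)$ be the mean of $V$, or of $A$, when the fields at depth $r$ are i.i.d. with law $\pi$. For other balls put $\varphi_r=0$. We abbreviate $\varphi_r=\varphi_r(B_r(O),\pi_G)$.

Exploration and uniform integrability give
$$\|Y_v-\varphi_r\|^2\to\mathbb E\operatorname{Var}(V\mid T_r,\pi),\qquad \|Y_e\|^2-\|\varphi_r\|^2\to\mathbb E\operatorname{Var}(A\mid T_r,\pi). \tag{11}$$
As $r\to\infty$, these limits decrease to the right sides of (9) and (8), respectively.

### B.1 Small components

Let $\tau$ be a family with $\tau_O=\tau$. Let $U$ consist of $O$ and the vertices of $\tau$, and let $\partial\tau$ be the family of all other $k$-sets that meet $U$. The projection onto the Hoeffding components with $S_O=\tau$ is $\Pi_\tau=D_\tau E_{\partial\tau}$. Hence
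$$\|(1-P_R^O)f\|^2=\sum_{|\tau|<R}\|\Pi_\tau f\|^2. \tag{12}$$

There are $O(n^{(k-1)m})=O(p^{-m})$ such families with $m$ edges, in finitely many isomorphism classes. All but $o(p^{-m})$ of them are forests in which each component contains exactly one vertex of $O$.

For $I\subseteq\tau$, let $\omega^I$ be obtained by replacing the coordinates in $I$ with those of one independent copy of $\omega$. Then
$$\|\Pi_\tau f\|^2=2^{-|\tau|}\,\mathbb E\Big(\sum_{I\subseteq\tau}(-1)^{|I|}(E_{\partial\tau}f)(\omega^I)\Big)^2 .$$
The inner sum vanishes unless each member of $\tau$ is present in at least one of its two copies. We condition on the pattern of presences and expand the square. This gives
$$\|\Pi_\tau f\|^2=\sum_i c_i\,\mathbb E_i[f(G')f(G'')],\qquad |c_i|\le p^{|\tau|}. \tag{13}$$
The number of terms depends only on $|\tau|$, and neither $c_i$ nor $\mathbb E_i$ depends on $f$.

Under $\mathbb E_i$, the systems $G'$ and $G''$ share all vertex fields, the extra interaction $J$, and all $k$-sets that avoid $U$. They have prescribed presences on $\tau$ and are independent on $\partial\tau$.

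We explore the two systems together. Let $W$ consist of $U$ and the vertices at distance less than $r$ from $O$ in either system. Reveal the fields on $W$ and all edges that meet $W$. The revealed part has tight size. The common remainder $\Gamma$ has the law of $G-W$, so Lemma 5 applies to both systems.

### B.2 The lower bound

Take $O=e$ and $r\ge R$, and put $f=Y_e-\varphi_r$, so that $|f|\le2K$. By (13), families $\tau$ other than the forests described above contribute $o(1)$ to (12).

Let $\tau$ be such a forest. With probability $1-o(1)$, the exploration meets no cycle and no new connection between vertices of $U$. The two balls around $O$ then share only vertices of $U$, at depths at most $|\tau|<r$. In particular, their boundaries are disjoint.

By Lemma 5(b), $f(G')$ is asymptotically the value of $A$ computed from the boundary fields $x_u^\Gamma$ of its ball, minus the mean of that value under i.i.d. fields with law $\pi_\Gamma$. Revealed components that do not meet $O$ cancel in the increment. The same holds for $f(G'')$.

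By Lemma 5(a), the two factors are asymptotically independent and centered, given the revealed data and $\pi_\Gamma$. Hence $\mathbb E_i[f(G')f(G'')]\to0$.

Equations (12) and (13) now give $\|(1-P_R^e)f\|\to0$. Therefore $\|(1-P_R^e)Y_e\|\le\|\varphi_r\|+o(1)$, and so
$$\|P_R^eY_e\|^2\ge\|Y_e\|^2-\|\varphi_r\|^2-o(1).$$
Together with (11), this proves (8).

### B.3 The upper bound

Take $O=\{v\}$. Let $g$ be a fixed bounded function of the isomorphism class of $B_r(v)$. Let $\chi=\chi(\pi_G)$ be a continuous function of the empirical law.

In the joint exploration, both $\chi(\pi_{G'})$ and $\chi(\pi_{G''})$ equal $\chi(\pi_\Gamma)+o(1)$ in probability. Given revealed data of bounded size, Lemma 5(b) shows that the mean of $\chi(\pi_\Gamma)^2$ is $\|\chi\|^2+o(1)$. Thus
$$\mathbb E_i[(g\chi)(G')(g\chi)(G'')]=\|\chi\|^2\,\mathbb E_i[g(G')g(G'')]+o(1).$$
In the same way, $\|g\chi\|^2=\|\chi\|^2\|g\|^2+o(1)$. Equations (12) and (13) then give
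$$\|P_R^v(g\chi)\|^2=\|\chi\|^2\|P_R^vg\|^2+o(1).$$

Deleting an edge changes $g$ only if that edge belongs to the ball. So
$$R\|P_R^vg\|^2\le\sum_S|S|\,\|g_S\|^2\le\sum_e\|\Delta_eg\|^2\le4\|g\|_\infty^2\,\mathbb E\,\#\{\text{edges of }B_r(v)\}.$$
The right side is bounded uniformly in $n$. Consequently
$$\lim_{R\to\infty}\limsup_n\|P_R^v(g\chi)\|=0. \tag{14}$$

On balls of bounded size, $\varphi_r(B,\pi)$ is uniformly continuous in $\pi$. On all balls, $|\varphi_r|\le K\deg v$. Truncate the size of the ball, and use a partition of unity on the compact space of laws. This approximates $\varphi_r$ in $L^2$, uniformly in $n$, by finite sums of products $g\chi$. Hence (14) also holds with $\varphi_r$ in place of $g\chi$.

Finally,
$$\|P_R^vY_v\|\le\|Y_v-\varphi_r\|+\|P_R^v\varphi_r\| .$$
Let $n\to\infty$, then $R\to\infty$, and then $r\to\infty$. By (11), this proves (9). ∎
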